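# WHEN ONE MORE OBSERVATION LOWERS A LIKELIHOOD ROBUST COST ON AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether one more independent observation lowers, in expectation, the likelihood robust cost of a fixed decision. We give a necessary and sufficient condition on the likelihood thresholds for this expected cost not to rise under any true distribution and any costs. If unobserved scenarios may receive probability, the smallest weight allowed on a single observation must not decrease. If they may not, and at least two observations are already available, the largest weight must not increase. Every constant threshold below one violates these conditions at each such sample size. We find the least conservative correction with the same limit. The guarantee extends to robust bounds on the optimality gap. For the reoptimized cost, every threshold sequence fails at infinitely many sample sizes, on instances that depend on the sample size.

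## 1 INTRODUCTION AND MOTIVATION

A planner who hedges against an unknown distribution pays a premium, and a main reason to collect data is to reduce it. In the likelihood robust optimization of Wang, Glynn, and Ye (2016), the hedge covers every distribution whose likelihood is at least a fraction $\gamma'$ of the maximum. Love and Bayraksan (2013) developed the two-stage version, LRLP-2. Holding $\gamma'$ constant, they gave a sufficient condition for a particular new observation to lower its cost. Other observations raise the cost, and the planner cannot choose which one arrives. In this paper, we determine when the decreases are guaranteed to outweigh the increases.

For sample average approximation, the corresponding question has a classical answer. Norkin, Pflug, and Ruszczyński (1998) and Mak, Morton, and Wood (1999) show that the expected optimal value is monotone in the sample size $N$. The argument applies Jensen's inequality to the empirical distribution, which is the average of its leave-one-out versions. Manole and Ramdas (2023) and Sellke and Yin (2025) give recent uses of this idea. In our setting it points the wrong way. At a fixed Kullback-Leibler (KL) radius, the robust cost is concave in the empirical distribution, so its expectation is nondecreasing in $N$. The issue is whether the shrinking radius compensates.

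Later studies of the robust model address other questions. Love and Bayraksan (2016) extend their condition on a realized observation to $\phi$-divergences, and Aigner et al. (2026) study the value of knowing the distribution. Lam and Zhou (2017) and Duchi, Glynn, and Namkoong (2021) calibrate the radius asymptotically. Li (2026) bounds sample complexity at a fixed radius, and Ming et al. (2026) prove finite-sample coverage for likelihood bounds on a bounded mean. We know of no earlier result that decides monotonicity in expectation for these sets when the radius is of order $1/N$.

This work contributes (i) sharp leave-one-out inequalities for two versions of the ambiguity set, (ii) an exact characterization of the thresholds under which the expected robust cost of a fixed decision cannot rise, (iii) the least conservative such thresholds with a given limit, and (iv) a proof that no thresholds give the same guarantee at all sample sizes after reoptimization.

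Section 2 states the models and Section 3 collects their basic properties. Section 4 proves the leave-one-out inequalities. Section 5 contains the main result, Proposition 5, and its consequences. Section 6 gives a numerical illustration, and Section 7 concludes.

## 2 FORMULATION

Let $\Omega$ be a finite set of at least two scenarios. Let $f(x,\omega)$ be the first-stage plus recourse cost of a two-stage linear program, assumed finite for $x$ in a nonempty polytope $X$. We observe independent draws $\omega_1,\dots,\omega_N$ from $p^{\rm true}$, with empirical distribution $\hat p$. For a threshold $\gamma_N\in(0,1]$, the ambiguity set $\mathcal P_N$ consists of the distributions $p$ on $\Omega$ with

$$\prod_{j=1}^N \frac{p_{\omega_j}}{\hat p_{\omega_j}}\ge\gamma_N .$$

We call this the *unrestricted model*. It is the set used in LRLP-2, and it underlies the empirical KL-UCB index of Cappé et al. (2013). The *restricted model* also requires $p_\omega=0$ for unobserved scenarios, as in the empirical likelihood of Owen (1988). In either model, define

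$$R_N(f)=\max_{p\in\mathcal P_N}\sum_\omega p_\omega f_\omega\quad(f\in\mathbb R^\Omega),\qquad z_N=\min_{x\in X}R_N(f(x,\cdot)).$$

Thus $R_N$ is the robust cost of a fixed decision and $z_N$ is the optimal value. We write $\mathcal P^{-i}_{N-1}$ for the set built with threshold $\gamma_{N-1}$ after observation $i$ is deleted. A subscript $-i$ deletes coordinate $i$ of a vector.

## 3 BASIC PROPERTIES

### 3.1 Extreme Weights

Let $G_1(s)=s$ on $[0,1]$, and for $k\ge2$ let

$$G_k(s)=s\left(\frac{k-s}{k-1}\right)^{k-1},\qquad 0\le s\le k .$$

By the arithmetic-geometric mean (AM-GM) inequality, $G_k(s)$ is the largest product of $k$ nonnegative weights whose sum is at most $k$ and one of which equals $s$. Direct calculation gives, for $0<s<k$,

$$\frac{d}{ds}\log G_k(s)=\frac{k(1-s)}{s(k-s)},\tag{1}$$

$$G_k(s)=G_{k+1}(s)e^{-\delta_k(1-s)},\qquad \delta_k(t)=\int_0^t\frac{s\,ds}{(k-1+s)(k+s)}.\tag{2}$$

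Note that $\delta_k(t)>0$ for $t\ne0$. Define $a_k\in(0,1]$ and, for $k\ge2$, $u_k\in[1,k)$ by

$$G_k(a_k)=G_k(u_k)=\gamma_k .$$

These are the smallest and largest weights that the threshold allows on one observation, where the empirical weight is 1.

For $h\in\mathbb R^k$, $y\in\mathbb R^k_+$ and $\gamma,a\in(0,1]$, let

$$U_k(h;\gamma)=\max\Big\{\tfrac1k\textstyle\sum_j w_jh_j:\ w\ge0,\ \sum_jw_j=k,\ \prod_jw_j\ge\gamma\Big\},$$

$$L_k(y;a)=\min\Big\{\tfrac1k\textstyle\sum_j w_jy_j:\ w\ge0,\ \sum_jw_j\le k,\ \prod_jw_j\ge G_k(a)\Big\}.$$

With $h_j=f_{\omega_j}$ and $f_{\max}=\max_\omega f_\omega$, we have

$$R_N(f)=\begin{cases}U_N(h;\gamma_N)&\text{(restricted)},\\ f_{\max}-L_N(f_{\max}-h;a_N)&\text{(unrestricted)}.\end{cases}\tag{3}$$

Indeed, a feasible $p$ gives feasible weights $w_j=p_{\omega_j}/\hat p_{\omega_j}$. Conversely, given feasible weights, put mass $w_j/N$ on $\omega_j$ and any remainder on a costliest scenario. The resulting distribution is feasible by AM-GM. Scaling feasible weights also shows that

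$$L_k(y;a)\le\theta L_k(y;b)\quad\text{if }0<\theta\le1\text{ and }\theta^kG_k(b)\ge G_k(a).\tag{4}$$

### 3.2 Worst-Case Weights

We recall the standard form of the optimal weights. For nonconstant $h\in\mathbb R^k$ and $\mu>\max h$, put

$$\Delta=\frac{k}{\sum_j(\mu-h_j)^{-1}},\quad w_j=\frac{\Delta}{\mu-h_j},\quad t=\mu-\Delta,\quad c=-\sum_j\log w_j,\quad S=\sum_j(w_j-1)^2.\tag{5}$$

Then $\sum_jw_j=k$ and $\frac1k\sum_jw_jh_j=t$. By AM-GM, every $w'\ge0$ with product at least $e^{-c}$ satisfies $\frac1k\sum_jw_j'(\mu-h_j)\ge\Delta$. Hence $U_k(h;e^{-c})=t$. If $h=-y$, $\mu\ge0$ and $G_k(a)=e^{-c}$, the same inequality gives $L_k(y;a)=-t$.

The derivatives of $\Delta$, $t$ and $c$ with respect to $\mu$ are $1+S/k$, $-S/k$ and $-S/\Delta$. As $\mu$ decreases from $\infty$ to $\max h$, the value $t$ increases from the mean $\bar h$ to $\max h$, and $c$ increases from $0$ to $\infty$. Moreover,

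$$\frac{dc}{dt}=\frac k\Delta,\qquad \frac{d\log\Delta}{dc}=-\frac1k-\frac1S.\tag{6}$$

### 3.3 Concavity in the Smallest Weight

**Proposition 1** For $y\in\mathbb R^k_+$, the function $a\mapsto L_k(y;a)$ is nonnegative, nondecreasing and concave on $(0,1]$.

*Proof.* Only concavity for $k\ge2$ needs proof. By continuity in $y$, assume that $y$ is positive and nonconstant. Use (5) with $h=-y$, let $a^0$ correspond to $\mu=0$, and put $g(a)=(1-a)/(a(k-a))$.

For $a^0\le a<1$, (1) and (6) give $L'=\Delta g$. For $a\le a^0$, AM-GM gives $L=(G_k(a)\prod_jy_j)^{1/k}$, attained by scaling down the weights at $a^0$, so $L'=Lg$. These derivatives agree at $a^0$. On the two ranges, $(\log L')'$ equals $(1+k/S)g+g'/g$ and $g+g'/g$, respectively. Since

$$-\frac{g'}{g}=\left(1+\frac{k-1}{(1-a)^2}\right)g,$$

it suffices to show that $S\ge k(1-a)^2/(k-1)$. This is a known comparison of the variance and the geometric mean (see Rodin 2017), and we include a proof.

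Write $S=k\varepsilon^2/(k-1)$ with $\varepsilon>0$. We may assume $\varepsilon<1$. Cauchy-Schwarz gives $w_j\ge1-\varepsilon$. Let $\pi$ be the quadratic that agrees with $\log$ at $1-\varepsilon$ and is tangent to it at $1+\varepsilon/(k-1)$. Because $\log'''>0$, we have $\log\ge\pi$ on $[1-\varepsilon,\infty)$. The sum $\sum_j\pi(w_j)$ depends only on $\sum_jw_j$ and $S$, so it equals $\log G_k(1-\varepsilon)$. Thus $G_k(a)\ge G_k(1-\varepsilon)$, and $\varepsilon\ge1-a$. □

## 4 LEAVE-ONE-OUT INEQUALITIES

### 4.1 The Restricted Model

We compare the $N$ leave-one-out samples with one artificial sample, formed by the critical points of the polynomial whose roots are the observed costs. Step 1 below is the real case of an inequality of de Bruijn and Springer (1947), proved with the matrix representation used by Pereira (2003). Step 2 uses Laguerre's polar derivative.

**Proposition 2** For $N\ge3$, $1\le u<N-1$ and $h\in\mathbb R^N$,

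$$U_N(h;G_N(u))\le\frac1N\sum_{i=1}^NU_{N-1}(h_{-i};G_{N-1}(u)).\tag{7}$$

*Proof.* Equality holds if $u=1$ or $h$ is constant, so exclude these cases and order $h_1\ge\dots\ge h_N$. Let $P(s)=\prod_j(s-h_j)$, and let $\zeta_1\ge\dots\ge\zeta_{N-1}$ be the roots of $P'$. Then $\bar\zeta=\bar h$. The vector $\zeta$ is nonconstant, since $(s-\zeta_1)^N+C$ has nonreal roots when $C\ne0$.

*Step 1: the right side of (7) is at least $U_{N-1}(\zeta;G_{N-1}(u))$.* By Cramer's rule, the compression of $\operatorname{diag}(h)$ to $\mathbf 1^\perp$ has characteristic polynomial $P'/N$. An orthonormal eigenbasis of this compression gives $\sum_{j\le k}\zeta_j=\sum_i\alpha_ih_i$, with $0\le\alpha_i\le1-1/N$ and $\sum_i\alpha_i=k$. Therefore

$$\sum_{j\le k}\zeta_j\le\frac{N-1}N\sum_{j\le k}h_j+\frac kNh_{k+1}=\frac1N\sum_i\sum_{j\le k}(h_{-i})_j,$$

with equality at $k=N-1$. The optimal weights for $\zeta$ are nonincreasing. Using them for every $h_{-i}$ and summing by parts proves the claim.

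*Step 2: comparison at a common value of $t$.* Fix $t\in(\bar h,\zeta_1)$. Let $\mu,\Delta,w,S$ be the quantities (5) for $h$, and let $\mu_1,\Delta_1$ be those for $\zeta$. We show that

$$\Delta_1\ge\Delta\left(1-\frac1{N-\max w}\right).\tag{8}$$

The polynomial $Q(s)=NP(s)-(s-t)P'(s)$ has degree $N-1$, and all its roots are real. To see this, note that a nonreal root $s$ would make $1/(s-t)$ the average of the points $1/(s-h_j)$. All these points lie on one circle and the latter are not all equal, so this is impossible.

By Section 3.2, $\mu$ is the only root of $Q$ above $h_1$. Likewise, $\mu_1$ is the only root of $Q'=(N-1)P'-(s-t)P''$ above $\zeta_1$. They are therefore the largest roots of $Q$ and $Q'$.

Put $d_j=w_j-1$, $D=\max_j d_j$ and $T=\sum_jd_j^3$. We have $Q=PF$, where $F(s)=\sum_j(t-h_j)/(s-h_j)$. Since $t-h_j=-\Delta d_j/w_j$,

$$F(\mu)=0,\qquad F'(\mu)=S/\Delta,\qquad F''(\mu)=-2(2S+T)/\Delta^2 .$$

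Thus $\mu$ is a simple root of $Q$, and the other roots $\xi_1,\dots,\xi_{N-2}$ satisfy

$$\sum_l\frac1{\mu-\xi_l}=\frac{Q''(\mu)}{2Q'(\mu)}=\frac{N-2-T/S}{\Delta}\ge\frac{N-2}{N-1}\cdot\frac{N-1-D}{\Delta}.\tag{9}$$

For the inequality, expand $\sum_j(D-d_j)(d_j+S/(ND))^2\ge0$ to obtain $T/S\le D-S/(ND)$, and use $S\ge ND^2/(N-1)$.

By Rolle's theorem, the numbers $\eta_l=(\mu-\mu_1)/(\mu-\xi_l)$ lie in $(0,1)$. The equation $Q'(\mu_1)/Q(\mu_1)=0$ says that $\sum_l\eta_l/(1-\eta_l)=1$. Jensen's inequality then gives $\sum_l\eta_l\le(N-2)/(N-1)$. Together with (9), this yields $\Delta-\Delta_1=\mu-\mu_1\le\Delta/(N-1-D)$, which is (8).

*Step 3: integration.* Let $t^*=U_N(h;G_N(u))$, and write $c(t)$ and $c_1(t)$ for the values of $c$ belonging to $h$ and $\zeta$. For $\bar h<t\le t^*$, define $\tilde u(t)\in(1,u]$ by $G_N(\tilde u)=e^{-c(t)}$. Section 3.1 gives $\max w\le\tilde u$. If also $t<\zeta_1$, then (6), (8) and (1) imply

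$$c_1'(t)=\frac{N-1}{\Delta_1}\le\frac{(N-1)(N-\tilde u)}{N(N-1-\tilde u)}\,c'(t)=-\frac d{dt}\log G_{N-1}(\tilde u(t)).$$

Integrating from $\bar h$ gives $c_1(t)\le-\log G_{N-1}(u)$. Since $c_1(t)\to\infty$ as $t\uparrow\zeta_1$, we must have $t^*<\zeta_1$. Hence $U_{N-1}(\zeta;G_{N-1}(u))\ge t^*$, and Step 1 completes the proof. □

### 4.2 The Unrestricted Model

Here we argue by induction on $N$. Proposition 1 will reduce the induction step to vectors with one large weight, one small weight and all others equal. The product of $k$ such weights with sum $k$ is

$$\Gamma_k(w,r)=wr\left(\frac{k-w-r}{k-2}\right)^{k-2}.$$

The next result constructs the weights to use after one observation is deleted.

**Proposition 3** Let $m\ge2$, $n=m+1$ and $N=m+2$. Suppose that $1\le w<N$, $0<r\le(N-w)/n$, $a\in(0,1]$ and $\Gamma_N(w,r)\ge G_N(a)$. Then there are $\theta,v,r'$ such that

$$r\le\theta\le1,\qquad v\ge w-1+\theta,\qquad 0<r'\le\min\{r,(n-v)/m\},\tag{10}$$

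$$r\left(\frac{n\theta-r}{m}\right)^m\ge G_n(a),\qquad \Gamma_n(v,r')\ge G_n(a).\tag{11}$$

*Proof.* By increasing $a$, we may assume $\Gamma_N(w,r)=G_N(a)$. AM-GM gives $a\le r$. Write $w=1+n\tau$ and $q=1-\tau$, and set

$$\varepsilon=\frac{n\tau}{1+m\tau},\qquad \varphi=\begin{cases}m/(m+\tau),&m\ge3,\\(4-\tau)/(4+\tau),&m=2,\end{cases}\qquad \kappa=\frac{nm(1-\varphi)}{n-\varphi}.$$

We use three inequalities, valid for $0<\tau<1$ and verified at the end:

$$G_N(w)\le G_N(1-\varepsilon),\tag{12}$$

$$G_n(n-mq\varphi)\ge G_N(w)e^{-\delta_n(\varepsilon)},\tag{13}$$

$$(1+\kappa)^m\ge w.\tag{14}$$

*Case 1: $w+r\le2$.* Take $\theta=1$, $r'=r$ and $v=\max\{w,(n-r)/m\}$. Then $v\le2-r\le n-mr$, so (10) holds. The first expression in (11) is $G_n(r)\ge G_n(a)$, and so is the second if $v=(n-r)/m$.

Otherwise, $t=2-w-r$ lies in $[0,\frac{m-1}m(1-a)]$, and $\Gamma_n(v,r)=G_N(a)e^{-\delta_m(t)}$. Rescaling the integral in (2) gives

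$$\delta_m(t)\le\int_0^{1-a}\frac{s\,ds}{(m+s)(m^2/(m-1)+s)}\le\delta_n(1-a).$$

By (2), this proves (11).

*Case 2: $w>1$ and $r\ge q\varphi$.* Take $r'=q\varphi$, $v=n-mq\varphi$ and $\theta=q(n-m\varphi)$. Then $v=w-1+\theta$. Since $0\le m(1-\varphi)\le\tau$, we have $q\le\theta\le1$, and (10) holds.

By (12), $G_N(a)\le G_N(w)\le G_N(1-\varepsilon)$, so $1-a\ge\varepsilon$. Now (13) and (2) give $\Gamma_n(v,r')=G_n(v)\ge G_n(a)$. Also, $r\ge q\varphi$ implies $(n\theta-r)/(nq-r)\ge1+\kappa$. By (14), the first expression in (11) is at least $\Gamma_N(w,r)=G_N(a)\ge G_n(a)$.

*Case 3: $w+r>2$ and $r<q\varphi$.* Move along $(w-t,r+t)$ for $t\ge0$, recomputing $q$ and $\varphi$. When the second coordinate reaches $(N-w-r)/m<1$, it equals the current $q$, and the first coordinate still exceeds 1. At some earlier $t>0$, therefore, the point $(w_0,r_0)=(w-t,r+t)$ satisfies the condition of Case 2 with equality.

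Define $a_0\in(0,1]$ by $G_N(a_0)=\Gamma_N(w_0,r_0)$, so that $a_0\ge a$. Case 2 supplies a triple $(\theta,v_0,r_0)$ for $(w_0,r_0,a_0)$, with $v_0\le w_0$. Keep $\theta$, and take $v=v_0+t$ and $r'=r$. Then (10) holds.

We have $v_0\le w_0$ and $(n\theta-r_0)/m\le2-r_0\le w_0$. Using Bernoulli's inequality for the first expression in (11), we see that the change multiplies both expressions by at least

$$\frac r{r_0}\left(1+\frac t{w_0}\right)=\frac{G_N(a)}{G_N(a_0)}\ge\frac{G_n(a)}{G_n(a_0)}.$$

The last inequality follows from (2). This proves (11).

*Verification of (12).* The ratio of the right side to the left is $(w/q)^m(1+m\tau)^{-N}$, which is 1 at $\tau=0$. Its logarithmic derivative is $mN/(wq)-mN/(1+m\tau)$. This is nonnegative because $wq=1+m\tau-n\tau^2$.

*Verification of (13).* For $m\ge3$, put $K=m^2+n$, so that $v=n-mq\varphi=(m+K\tau)/(m+\tau)$. The functions $-\log G_n(v)$, $-\log G_N(w)$ and $\delta_n(\varepsilon)$ vanish at $\tau=0$. Their derivatives are, respectively,

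$$\frac{n^3m\tau}{(m+\tau)q(m+K\tau)},\qquad\frac{nN\tau}{wq},\qquad\frac{n\tau}{(1+m\tau)w(m+K\tau)}.$$

The first is at most the sum of the other two exactly when

$$n^2\frac{1+n\tau}{1+\tau/m}\le N(m+K\tau)+\frac{1-\tau}{1+m\tau}.$$

The left side is at most $n^2+(n^3-n^2/m)\tau$. The last fraction is at least $1-n\tau$, so the right side is at least $n^2+(n^3-m)\tau$. This suffices.

For $m=2$, clearing positive factors reduces (13) to

$$4(4+13\tau-2\tau^2)(4-\tau)^2(1+3\tau)^2-(4+\tau)^3(1-\tau)(1+2\tau)(2+7\tau)^2\ge0.$$

The left side equals $32\tau^3+1684\tau^4+5715\tau^5+1111\tau^6+98\tau^7$.

*Verification of (14).* For $m\ge3$, we have $\kappa=nm\tau/(m^2+n\tau)$ and

$$n\tau-m\kappa=(1+n\tau/m^2)\kappa^2\le\tbinom m2\kappa^2 .$$

The binomial theorem gives (14). For $m=2$, we have $(1+\kappa)^2-w=3\tau^2(1-\tau)/(2+\tau)^2\ge0$. □

**Proposition 4** For $N\ge2$, $a\in(0,1]$ and $y\in\mathbb R^N_+$,

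$$L_N(y;a)\ge\frac1N\sum_{i=1}^NL_{N-1}(y_{-i};a).\tag{15}$$

*Proof.* For each $N$, it is enough to treat $\min y=0$ for all $a$. To see this, write optimal weights for a general $y$ as $\theta w'$, where $\sum_jw_j'=N$ and $\prod_jw_j'=G_N(b)$ with $b\in[a,1]$. By (1),

$$-\log\theta\le\int_a^b\frac{1-s}{s(N-s)}\,ds\le\int_a^b\frac{1-s}{s(N-1-s)}\,ds,$$

so (4) applies with $k=N-1$. With $y_0=\min y$, the special case then gives

$$L_N(y;a)\ge\theta\,[y_0+L_N(y-y_0;b)]\ge\frac\theta N\sum_iL_{N-1}(y_{-i};b)\ge\frac1N\sum_iL_{N-1}(y_{-i};a).$$

Now let $y=(0,y')$. We may choose optimal weights that sum to $N$ and have $w_1$ largest. For $N=2$, both sides of (15) equal $ay_2/2$.

For $N=3$, put $v_j=2w_j-a\ge a$ for $j=2,3$. Since $L_2((0,y_j);a)=ay_j/2$, we must show that $(v_2y_2+v_3y_3)/2\ge L_2(y';a)$. If $v_2+v_3\ge2$, lower these weights until their sum is 2, keeping each at least $a$. They are then feasible, which proves the claim. If $v_2+v_3<2$, it suffices to show that $v_2v_3\ge a(2-a)$.

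Suppose not, and move weight from $w_1$ to $w_2$ until $v_2v_3=a(2-a)$. This happens no later than when $v_2+v_3$ reaches 2. Throughout the move $w_2\le1\le w_1$, so the final product $w_1w_2w_3$ exceeds $G_3(a)$. At that point, put $\rho=(v_2+v_3)/2\le1$ and $\varepsilon=1-a$. Then $\rho^2\ge1-\varepsilon^2$, and

$$w_1w_2w_3-G_3(a)=\frac a4\left[2(1-\rho)(\rho-\varepsilon)-\varepsilon^2\right]\le\frac a4\left[1-\rho^2-\varepsilon^2\right]\le0,$$

a contradiction.

For $N\ge4$, put $n=N-1$ and $m=N-2$, and assume (15) for samples of size $n$. Let $\ell(s)=L_n(y';s)$, $w=w_1$ and $q=(N-w)/n$. Define $\beta\in(0,1]$ by $\prod_{j\ge2}(w_j/q)=G_n(\beta)$, and set $r=q\beta$. Then

$$NL_N(y;a)\ge nq\,\ell(\beta),\qquad\Gamma_N(w,r)\ge G_N(a).$$

Take $\theta,v,r'$ from Proposition 3, and put $b=mr'/(n-v)\in(0,1]$. By (4) and (11), $L_n(y_{-1};a)\le\theta\ell(r/\theta)$.

For $i\ge2$, give the first coordinate weight $v$. Give the other $m$ coordinates $(n-v)/m$ times their optimal weights for $L_m(\cdot\,;b)$. The product is at least $\Gamma_n(v,r')$, so these weights are feasible for $L_n(y_{-i};a)$. Summing over $i$ and using the induction hypothesis gives

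$$\sum_{i=1}^NL_n(y_{-i};a)\le\theta\ell(r/\theta)+(n-v)\ell(b).$$

By Proposition 1, there are $A,B\ge0$ with $\ell(s)\le A+Bs$ on $(0,1]$ and equality at $\beta$. By (10), the right side is therefore at most

$$A(\theta+n-v)+B(r+mr')\le Anq+Bnq\beta=nq\,\ell(\beta).\qquad\square$$

## 5 THE EXPECTED VALUE OF DATA

### 5.1 A Necessary and Sufficient Condition

We can now answer the question for a fixed decision.

**Proposition 5** Let $N\ge2$ in the unrestricted model or $N\ge3$ in the restricted model, and let $\gamma_{N-1},\gamma_N\in(0,1]$. The following are equivalent.

1. $\mathbb E R_N(f)\le\mathbb E R_{N-1}(f)$ for every $p^{\rm true}$ and every $f\in\mathbb R^\Omega$.
2. For every sample, $\mathcal P_N\subseteq\frac1N\sum_{i=1}^N\mathcal P_{N-1}^{-i}$, where the sum is a Minkowski sum.
3. $a_N\ge a_{N-1}$ in the unrestricted model, or $u_N\le u_{N-1}$ in the restricted model.

*Proof.* Assume condition 3. Apply Proposition 4 with $a=a_{N-1}$, or Proposition 2 with $u=u_{N-1}$. By (3) and monotonicity in the threshold, $R_N(f)$ is at most the average of its leave-one-out values for every $f$. These are support functions of compact convex sets, so condition 2 follows.

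Condition 2 implies condition 1 by taking support functions and then expectations.

Finally, assume condition 1, and give scenario 1 a small probability $\epsilon$. In the unrestricted model, let this scenario cost 0 and all others cost 1. A sample of size $k$ has robust cost 1 if the scenario is absent, and $1-a_k/k$ if it appears once. In the restricted model, let it cost 1 and all others cost 0. The corresponding robust costs are 0 and $u_k/k$. Thus, respectively,

$$\mathbb ER_k(f)=1-\epsilon a_k+O(\epsilon^2),\qquad\mathbb ER_k(f)=\epsilon u_k+O(\epsilon^2).\tag{16}$$

Letting $\epsilon\downarrow0$ gives condition 3. □

In each model, one family of test problems decides the question for all distributions and costs. It is a rare cheap scenario in the unrestricted model and a rare expensive scenario in the restricted model.

Condition 2 gives more. For a continuous convex $\Psi$, it bounds $\max_{p\in\mathcal P_N}\Psi(p)$ by the average of the leave-one-out maxima. Let $V(p)=\min_{x\in X}\sum_\omega p_\omega f(x,\omega)$, which is concave. Under condition 3, the additional observation therefore has the following effects in expectation:

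- The gap bound $\max_{p\in\mathcal P_N}\{\sum_\omega p_\omega f(\hat x,\omega)-V(p)\}$ for a fixed candidate $\hat x$ does not increase.
- The optimistic bound $\min_{p\in\mathcal P_N}V(p)$ does not decrease.
- The length $R_N(f)+R_N(-f)$ of the likelihood interval for a mean does not increase.

When all thresholds equal 1, the first two statements reduce to the monotonicity result of Mak, Morton, and Wood (1999).

### 5.2 Selecting the Level of Robustness

Next, we apply the condition to the usual constant threshold.

**Proposition 6** Fix $\gamma'\in(0,1)$, and let $a<1<u$ be the solutions of $se^{1-s}=\gamma'$. In the restricted model, consider only sample sizes of at least 2.

1. If all thresholds equal $\gamma'$, then for any $M>N$ there are $p^{\rm true}$ and $f$ with $\mathbb ER_M(f)>\mathbb ER_N(f)$.
2. The thresholds
$$\gamma_N^*=G_N(a)\ \ \text{(unrestricted)},\qquad\gamma_N^*=G_N(u),\ N>u\ \ \text{(restricted)}\tag{17}$$
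increase to $\gamma'$ and make $\mathbb ER_N(f)$ nonincreasing for every $p^{\rm true}$ and $f$.
3. Any sequence $\gamma_N\to\gamma'$ that has this monotonicity property from $N_0$ onward satisfies $\gamma_N\le\gamma_N^*$ for $N\ge N_0$.
4. In the unrestricted model, for any thresholds and any $M>N$ with $a_M\le a_N$,
$$f_{\max}-\mathbb ER_M(f)\ge\frac{a_M}{a_N}\big(f_{\max}-\mathbb ER_N(f)\big),$$
and the factor is best possible.

*Proof.* By (2), $G_k(s)$ is strictly increasing in $k$ for $s\ne1$, and it converges locally uniformly to $se^{1-s}$. A constant threshold therefore makes $a_k$ strictly decreasing and $u_k$ strictly increasing. Part 1 follows from (16), and part 2 from Proposition 5.

In part 3, Proposition 5 and the convergence of $\gamma_N$ force $a_N\uparrow a$ or $u_N\downarrow u$. Hence $\gamma_N\le\gamma_N^*$.

For part 4, Proposition 1 gives $L_M(y;a_M)\ge(a_M/a_N)L_M(y;a_N)$. Take expectations and apply Proposition 4 repeatedly. Sharpness follows from (16). □

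Thus (17) gives the smallest ambiguity sets that have the monotonicity property and the limit $\gamma'$. They contain the constant-threshold sets, so any coverage guarantee for those sets still holds. The change affects one constant in LRLP-2, and existing solution methods apply as they are.

### 5.3 Reoptimizing the Decision

The optimal value $z_N$ is a minimum of robust costs, and taking a minimum does not preserve the leave-one-out inequality. No sequence of thresholds removes this obstacle.

**Proposition 7** Let $N\ge2$. In the restricted model with any thresholds, and in the unrestricted model with $\gamma_N<2\gamma_{N-1}$, there are a two-stage linear program and a true distribution with $\mathbb Ez_N>\mathbb Ez_{N-1}$. In particular, every threshold sequence has such instances at infinitely many $N$.

*Proof.* Let $\sigma=u_N/N$ and $X=[0,1]$. The first stage costs $\sigma x$. In scenario 1, the shortfall $1-x$ is bought at unit price, and the other scenarios have no recourse cost. Then $z_k=\min\{\sigma,\max_{p\in\mathcal P_k}p_1\}$.

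If scenario 1 appears among $N$ observations, then $z_N=\sigma$. If it is absent from $N-1$ observations, its largest probability $\sigma_0$ is 0 in the restricted model and $1-\gamma_{N-1}^{1/(N-1)}$ in the unrestricted model. In both cases $\sigma_0<\sigma$, since in the unrestricted model

$$(1-\sigma)^{N-1}=\frac{\gamma_N}{u_N}\left(1-\frac1N\right)^{N-1}\le\frac{\gamma_N}2<\gamma_{N-1}.$$

With $p_1^{\rm true}=1-\epsilon$, we obtain

$$\mathbb Ez_N\ge\sigma-\sigma\epsilon^N,\qquad\mathbb Ez_{N-1}\le\sigma-(\sigma-\sigma_0)\epsilon^{N-1}.$$

The first bound exceeds the second for small $\epsilon>0$. Finally, a sequence in $(0,1]$ cannot double at all but finitely many steps. □

## 6 APPLICATION TO THE WATER ALLOCATION SETTING

The Tucson model of Love and Bayraksan (2013) has four scenarios and $N=20$ observations. Their chi-squared rule at the 95% level gives $\gamma'\approx0.0201$, so $a\approx0.00745$ and $u\approx6.83$.

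In the unrestricted model, (17) replaces $0.0201$ by $\gamma^*_{20}\approx0.0196$. Without this correction, part 4 of Proposition 6 shows that further data can reduce the expected margin $f_{\max}-\mathbb ER_N(f)$ of a fixed allocation by at most about 2.5%.

The effect is larger in the restricted model. There the constant threshold gives $u_{20}\approx5.91$, while $u_N\to6.83$. By (16), the expected worst-case probability of a sufficiently rare scenario rises by about 15% between 20 observations and a large fixed sample size. The corrected threshold is $\gamma^*_{20}\approx0.0065$.

## 7 CONCLUSION AND FUTURE WORK

We characterized the thresholds under which one more observation cannot raise the expected likelihood robust cost of a fixed decision. The answer depends on a single extreme weight, and it is equivalent to an inclusion between the ambiguity set and the average of its leave-one-out versions. Constant thresholds below one fail this test, and (17) is the least conservative correction with the same limit. After reoptimization, no thresholds give the guarantee for all instances and sample sizes.

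Two questions remain open. The first is which other $\phi$-divergences admit a test based on extreme weights. The second is which structural conditions on the recourse problem make the reoptimized cost monotone.
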